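# On the Capacity and Overfitting of Nearly Unitary Quantum Circuit Learning

Claude

*Autonomous unpublished manuscript*

The VC dimension of a shallow hardware-efficient circuit is bounded independently of the number of qubits. This has been offered as evidence that unitarity regularizes quantum circuit learning. We determine how far the unitarity assumption can be relaxed. We take the depth-$L$ controlled-Z ansatz and input encoding of Chen et al. on a $D$-dimensional lattice of $n$ qubits, read out one normalized Pauli expectation, and allow each Z-rotation angle an imaginary part of size at most $\epsilon\le1$. For every $\epsilon>0$, the VC dimension is $\Omega(n)$ from a constant depth onward. The fat-shattering dimension at a fixed margin of at most $1/2$ is more stable and is governed by $\epsilon L^{D+1}$. On sufficiently long chains and rings it is $\exp(\Theta(\epsilon L^2))$, up to a factor polynomial in $L$. For $D\ge2$ it is bounded by a polynomial in $L$, uniformly in $n$, when $\epsilon L^{D+1}$ is below a constant. Above a larger constant it is $\Omega(\sqrt{n/L^D})$, and the rate $\sqrt n$ is optimal for one feature at fixed depth. The lower bounds come from exact embeddings of data-dependent Ising models in the ansatz.

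CCS Concepts: • **Computing methodologies** → **Machine learning**

Additional Key Words and Phrases: Unitarity, overfitting, light cone, fat-shattering dimension

## 1 INTRODUCTION

### 1.1 Background

In quantum circuit learning (QCL), data are written into a product state, a trainable circuit is applied, and a local expectation value is used as the prediction. Mitarai et al. [2] suggested that such models resist overfitting because the circuit is unitary. Chen et al. [1] supported this suggestion for the hardware-efficient ansatz (HEA). Gates outside the light cone of the readout cancel against their adjoints, so at fixed depth the Vapnik–Chervonenkis (VC) dimension stays bounded as qubits are added.

Chen et al. point out that their argument needs both locality and unitarity. They also ask whether a similar constraint could regularize quantum-inspired classical models. In a classical simulation, unitarity is a choice, and it can be imposed approximately. Exact cancellation then fails, but this alone says nothing about whether the model overfits. To find out how much regularization is due to unitarity, one has to keep the architecture fixed, relax unitarity, and bound the capacity from both sides.

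### 1.2 Our Results

We keep the entangler and encoding of [1] and give each Z-rotation angle an imaginary part of size at most $\epsilon\le1$. The prediction is the normalized expectation of $Z_0$. There are three main findings, the last two at a fixed margin $\gamma\le1/2$.

1. **The VC bound tolerates no relaxation.** For every $\epsilon>0$, a constant depth gives VC dimension $\Omega(n)$.
2. **In one dimension, locality alone bounds the margin capacity, but weakly.** The light cone is replaced by a region of radius $L\exp(\Theta(\epsilon L^2))$, up to constant factors. For large $n$ the capacity is $\exp(\Theta(\epsilon L^2))$, up to a polynomial factor in $L$.
3. **In higher dimensions there is a transition.** The margin capacity is bounded uniformly in $n$ if $\epsilon\le c/L^{D+1}$, and it diverges with $n$ if $\epsilon\ge C/L^{D+1}$. For one feature and fixed depth, the divergence is $\Theta(\sqrt n)$.

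These are worst-case statements about hypothesis sets, as in [1]. They do not describe a particular training algorithm.

### 1.3 Related Works

The closest work is [1], which treats $\epsilon=0$ and gives the lower bound 2. Its sequel [3] covers unitary data re-uploading circuits and constructs a linear lower bound. Other capacity bounds depend on the number of gates [4, 5], the encoding [6], or the rank of the observable [7]. Khavari and Rabusseau [8] bound the capacity of tensor networks through their parameter count. To our knowledge, the dependence of capacity on the distance from unitarity has not been determined before.

Non-Hermitian dynamics is known to violate Lieb–Robinson bounds [9]. Barch [10] recovers such bounds for modified correlators in certain PT-symmetric systems. Verstraete et al. [11] encode classical Gibbs distributions in projected entangled pair states. For such states in two dimensions, Harley, Witteveen, and Malz [12] show that local observables are easy to estimate when the tensors are nearly isometric, and postBQP-hard beyond a constant condition number. Their hardness proof amplifies weak postselection by copying a bit onto many qubits, and we use this idea. Our question concerns statistical capacity and its scaling with depth. Our constructions must also work with a fixed entangler and without clean ancillas.

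Our one-dimensional light-cone proof is an operator version of van den Berg's two-copy disagreement argument [13]. The perturbative bound on general lattices is a standard use of the cluster expansion [14], related to the zero-free regions of Bravyi, Gosset, and Movassagh [15].

### 1.4 Organization

Section 2 defines the model and the capacity measures. Section 3 states and discusses the results, and Section 4 concludes. The proofs of the theorems are in the appendices.

## 2 METHODS

### 2.1 Circuit Ansatz

The $n=m^D$ qubits occupy the lattice $\{0,\dots,m-1\}^D$, with $m\ge5$ and open or periodic boundary conditions. Distances are graph distances. An input is a vector $\boldsymbol x\in[-1,1]^d$, and each qubit is assigned one feature by an arbitrary fixed rule. As in [1], a feature value $x$ is encoded as

$$|\psi(x)\rangle=R_Z(\cos^{-1}x^2)R_Y(\sin^{-1}x)|0\rangle,$$

whose Bloch vector is

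$$b(x)=\left(x^3,\;x\sqrt{1-x^4},\;\sqrt{1-x^2}\right).$$

Write $|\psi_{\rm in}(\boldsymbol x)\rangle$ for the resulting product state. The entangler $U_{\rm ent}$ applies a controlled-Z (CZ) gate to every edge. For $L\ge1$ and $0\le\epsilon\le1$, the trainable circuit is

$$W=V_LU_{\rm ent}\cdots V_1U_{\rm ent}V_0,\qquad V_k=\bigotimes_v e^{\eta_{v,k}Z/2}R_Z(\theta^Z_{v,k})R_Y(\theta^Y_{v,k}).$$

All parameters are real, and $|\eta_{v,k}|\le\epsilon$. We call $e^{\eta Z/2}=R_Z(i\eta)$ a *filter* of strength $\eta$. Its condition number is $e^{|\eta|}$. Setting $\epsilon=0$ on a ring gives the ansatz of [1].

### 2.2 Problem Formulation

The hypothesis set $\mathcal H$ consists of the functions

$$f_W(\boldsymbol x)=\frac{\langle\psi_{\rm in}(\boldsymbol x)|W^\dagger Z_0W|\psi_{\rm in}(\boldsymbol x)\rangle}{\langle\psi_{\rm in}(\boldsymbol x)|W^\dagger W|\psi_{\rm in}(\boldsymbol x)\rangle}.$$

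The predicted label is the sign of $f_W$. Since $|f_W|\le1$, rescaling cannot create a margin. A simulator evaluates $f_W$ directly. On hardware the filters would require postselection, whose success probability can be exponentially small.

### 2.3 Two Measures: VC Dimension and Fat-Shattering Dimension

We write $d_{VC}$ for the VC dimension of the signs of $\mathcal H$. The fat-shattering dimension $\mathrm{fat}_\gamma$ [16] is the largest $N$ for which there are inputs $\boldsymbol x_1,\dots,\boldsymbol x_N$ and thresholds $t_i$ with the following property: for every $y\in\{\pm1\}^N$, some $f\in\mathcal H$ satisfies

$$y_i\big(f(\boldsymbol x_i)-t_i\big)\ge\gamma\quad\text{for all }i.$$

Throughout, $0<\gamma\le1/2$. The letters $c,C$ denote positive constants that depend only on $D$ and may change between occurrences.

## 3 RESULTS AND DISCUSSION

Table 1 summarizes the bounds.

**Table 1. Capacity Bounds**

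| Regime | Measure | Lower bound | Upper bound |
|---|---|---|---|
| $\epsilon=0$, from [1] | $d_{VC}$ | $2$ | independent of $n$ |
| $\epsilon>0$, $L\ge C$ | $d_{VC}$ | $cn$ | $12n+4$ (∗) |
| $D=1$ | $\mathrm{fat}_\gamma$ | $c\min\{n/L,e^{c\epsilon L^2}\}$ | $CL^2e^{9\epsilon L^2}\ln^2(L/\gamma)$ |
| $D\ge2$, $\epsilon L^{D+1}\le c$ | $\mathrm{fat}_\gamma$ | $1$ | $CL^{D+1}\ln^{D+1}(L/\gamma)$ |
| $D\ge2$, $\epsilon L^{D+1}\ge C$ | $\mathrm{fat}_\gamma$ | $c\sqrt{n/L^D}$ | $C\gamma^{-1}e^{C\epsilon L^{D+1}}\sqrt{nL^D}$ (∗) |

*Note:* Bounds marked (∗) assume $d=1$. The others hold for every $d$.

### 3.1 Instability of the VC Dimension

**Theorem 1.** *If $\epsilon>0$ and $L\ge C$, then $d_{VC}\ge\lfloor m/5\rfloor^D$. If $d=1$, then $d_{VC}\le12n+4$ for all $L$ and $\epsilon$.*

Thus no VC bound independent of $n$ extends to any positive $\epsilon$. The hypotheses in the proof have exponentially small outputs, however. The rest of the article asks what survives when a margin is required.

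### 3.2 The Light Cone without Unitarity

**Theorem 2.** *Apply two circuits of the ansatz to two pure product states. Suppose that the gates and states agree within distance $2Lr$ of qubit 0, where $r\ge1$ is an integer. Let $f,f'$ be the two normalized expectations of $Z_0$.*

*(a) If $D=1$, then*

$$|f-f'|\le4\left(1-e^{-4\epsilon L(L+1)}\right)^r.$$

*(b) For any $D$, if $\nu:=32\epsilon(L+1)(4L+1)^D<1$, then $|f-f'|\le32\nu^r$.*

*(c) Conversely, let $D=1$, $\epsilon L^2\ge C$, and $n$ be sufficiently large. There are two circuits that differ only at one qubit, at distance at least $cLe^{c\epsilon L^2}$ from qubit 0, and whose outputs on $|0\rangle^{\otimes n}$ differ by at least 1.*

Part (a) needs no smallness assumption on $\epsilon L^2$, and it gives an exact light cone at $\epsilon=0$. Part (c) shows that its exponent has the right order.

### 3.3 Capacity of Chains and Rings

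**Theorem 3.** *For $D=1$,*

$$c\min\{n/L,\;e^{c\epsilon L^2}\}\le\mathrm{fat}_\gamma\le CL^2e^{9\epsilon L^2}\ln^2(L/\gamma).$$

At fixed margin, $\sup_n\mathrm{fat}_\gamma$ is therefore polynomially bounded in $L$ if and only if $\epsilon=O(L^{-2}\ln L)$.

For comparison, let $d=1$ and allow $W$ to be any $n$-qubit unitary. The usual shot-noise argument [17] gives $\mathrm{fat}_\gamma\le C\sqrt n/\gamma$ (Appendix A.2.2). At any fixed $\epsilon>0$, Theorem 3 gives capacity $\Omega(n/\sqrt{\ln n})$ at depth $O(\sqrt{\ln n})$. A shallow, nearly unitary chain can thus have greater margin capacity than all unitary circuits together.

### 3.4 A Transition in Higher Dimensions

**Theorem 4.** *Let $D\ge2$.*

*(a) If $\epsilon L^{D+1}\le c$, then $\mathrm{fat}_\gamma\le CL^{D+1}\ln^{D+1}(L/\gamma)$.*

*(b) If $\epsilon L^{D+1}\ge C$, then $\mathrm{fat}_\gamma\ge c\sqrt{n/L^D}$.*

*(c) If $d=1$, then for all $L$ and $\epsilon$,*

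$$\mathrm{fat}_\gamma\le C\gamma^{-1}e^{C\epsilon L^{D+1}}\sqrt{nL^D}.$$

The reason for the scale $\epsilon L^{D+1}$ is that a light cone contains about $L^{D+1}$ filters. A constant fraction of them can be made to act on the same parity bit. This produces an Ising coupling $J$ of order $\epsilon L^{D+1}$ between neighboring blocks of qubits, while the data supply magnetic fields. An Ising chain has correlation length $e^{\Theta(J)}$. In two or more dimensions, a large constant coupling gives long-range order, and labels stored far away can control the readout.

### 3.5 Overfitting Issue

Consider $N_{\rm tr}$ independent samples from a distribution on labeled inputs. Let $E_{out}(f)=\Pr[yf(\boldsymbol x)\le0]$, and let $E_{in}^\gamma(f)$ be the fraction of samples with $yf(\boldsymbol x)\le\gamma$.

**Corollary 5.** *(a) Let $B$ be the upper bound in Theorem 3 or 4(a), under the corresponding assumptions. For every distribution, with probability at least $1-\delta$, all $f\in\mathcal H$ satisfy*

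$$E_{out}(f)\le E_{in}^\gamma(f)+\sqrt{\frac{B+\ln(1/\delta)}{2N_{\rm tr}}}.$$

*(b) Let $N_{\rm tr}$ be at most half the lower bound in Theorem 3 or 4(b), under the corresponding assumptions. There is a distribution, realizable in $\mathcal H$ with margin $1/2$, for which every sample admits a hypothesis with $E_{in}^\gamma=0$ and $E_{out}\ge1/2$.*

*Proof.* Appendix A.2.1 gives at most $e^B$ functions that approximate $\mathcal H$ uniformly within $\gamma/2$. If $g$ approximates $f$, then $yf\le0$ implies $yg\le\gamma/2$, which implies $yf\le\gamma$. Hoeffding's inequality and a union bound prove (a).

Our lower bounds realize every labeling with $y_if(\boldsymbol x_i)>1/2$. Take the uniform distribution on those points, with any fixed labels. Choose a hypothesis that is correct on the sampled points and wrong on all others. This proves (b). ∎

## 4 CONCLUSIONS

The light-cone VC bound of [1] requires exact unitarity. Its margin version tolerates a violation of order $L^{-(D+1)}$ per gate. For $D\ge2$ this tolerance is optimal up to a constant factor. For $D=1$, polynomial capacity persists for one further logarithmic factor and no more. In this worst-case sense, unitarity provides regularization that locality and a normalized output do not.

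We have not determined the constants at the transition, or the exact growth in $n$ above it when $d\ge2$. It also remains open whether gradient training finds the overfitting hypotheses.

## A APPENDICES

### A.1 Light-Cone Upper Bounds

#### A.1.1 Proof of Theorem 2(a)

Consider a ring. We may assume $n>4Lr+1$, since otherwise the two circuits and inputs coincide. For $1\le j\le r$, define disjoint intervals

$$I_j=[2L(j-1)+1,\,2Lj],\qquad I_{-j}=-I_j.$$

Call the middle edge of each interval a *cut*, and let $I_{j,k}$ be the $2k$ central sites of $I_j$. Let $B_j$ be the product, in circuit order over $1\le k\le L$, of the gates of the $k$th entangler and of $V_k$ that lie inside $I_{j,k}$.

Every remaining gate can be commuted past these gates toward the input. Indeed, a remaining gate of $V_k$ avoids all $I_{j,k}$. A remaining CZ in the $k$th entangler avoids all $I_{j,k-1}$ and commutes with its own layer. No remaining gate crosses a cut. The two output vectors are therefore

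$$\Big(\bigotimes_jB_j\Big)\Phi\quad\text{and}\quad\Big(\bigotimes_jB_j\Big)\Phi',$$

where $\Phi,\Phi'$ are products over the segments between cuts. Their factors agree except on the outer segment, between cuts $r$ and $-r$.

Each $B_j$ contains $L(L+1)$ filters. Put $q=e^{-4\epsilon L(L+1)}$ and define, on two copies of the system,

$$M_j=\frac{B_j^\dagger B_j\otimes B_j^\dagger B_j}{\|B_j\|^4},\qquad R_j=M_j-qI.$$

Then $qI\le M_j\le I$, so $0\le R_j\le(1-q)M_j$. Let $M_\pm=\prod_{j=1}^rM_{\pm j}$, $R_\pm=\prod_{j=1}^rR_{\pm j}$, and $O=Z_0\otimes I-I\otimes Z_0$. With brackets taken in $\Phi\otimes\Phi'$,

$$f-f'=\frac{\langle OM_+M_-\rangle}{\langle M_+M_-\rangle}.$$

Expand $(M_+-R_+)(M_--R_-)$ using $M_j=qI+R_j$. Each term has a scalar factor at some positive index and at some negative index. After multiplication by $O$, its expectation factorizes across these two cuts. On the side containing qubit 0, exchanging the copies preserves the state and changes the sign of the operator. Every such term therefore contributes zero.

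What remains of $M_+M_-$ is

$$Q=R_+M_-+(M_+-R_+)R_-,\qquad 0\le Q\le2(1-q)^rM_+M_-.$$

Since $Q$ commutes with $O$ and $\|O\|=2$, we have $|\langle OQ\rangle|\le2\langle Q\rangle$. This proves the bound. For an open chain, use only the positive indices. ∎

#### A.1.2 Proof of Theorem 2(b)

The case $\epsilon=0$ is the ordinary light cone, so assume $\epsilon>0$. Let $U$ be the circuit with its filters deleted. Moving the unitaries to the left gives $W=UF(1)$, where

$$F(z)=\prod_g e^{z\eta_gP_g/2}$$

is an ordered product over filters. Here $P_g$ is the $Z$ operator of filter $g$, conjugated by the preceding unitaries. It has norm one, and it involves only qubits and gates within distance $L$ of the site of $g$. The same holds for $O=U^\dagger Z_0U$ at site 0.

For the product input $\psi$, consider the entire function

$$\Xi(z,w)=\langle\psi|F(\bar z)^\dagger(I+wO)F(z)|\psi\rangle.$$

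We claim that $\Xi\ne0$ for $|z|\le1/\nu$ and $|w|\le1/16$. Write its factors as $I+E_i$ and put $a_i=\|E_i\|$. Call two factors adjacent if their sites are within distance $2L$. A filter factor has $a_i\le|z|\epsilon$. The sum of $a_j$ over any factor and its neighbors is thus at most

$$2(L+1)(4L+1)^D\frac{\epsilon}{\nu}+\frac1{16}=\frac18<e^{-2}.$$

Call a nonempty connected set $S$ of factors a *polymer*, with weight $\omega(S)=\langle\psi|\prod_{i\in S}E_i|\psi\rangle$ in the original order. Two polymers are compatible if their union is disconnected. Expectations factorize over compatible polymers, so $\Xi$ is the sum of $\prod\omega(S)$ over all pairwise compatible families. The Kotecký–Preiss theorem [14] says that such a sum is nonzero if, for every $S$,

$$\sum_{S'\text{ incompatible with }S}|\omega(S')|e^{|S'|}\le|S|.\tag{1}$$

Let $t_i=\sum_{S\ni i}\prod_{j\in S}(ea_j)$, summed over polymers. Deleting $i$ from a polymer leaves components that contain distinct neighbors of $i$. Induction on the largest allowed polymer size gives

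$$t_i\le ea_i\prod_{j\sim i}(1+e^2a_j)\le e^2a_i.$$

Summing over the members of $S$ and their neighbors proves (1), and hence the claim.

Now write $\Xi(z,w)/\Xi(z,0)=1+wf(z)$. The function $f(z)$ is analytic for $|z|\le1/\nu$, and $f(1)$ is the circuit output. The absence of zeros in $w$ gives $|f(z)|\le16$.

Finally, expand the output in the independent variables $\eta_g$. A monomial involving exactly the filters in a set $S$ can be computed with all other filters set to zero. Components of $S\cup\{O\}$ that do not contain $O$ cancel between numerator and denominator, so the monomial occurs only if this set is connected. The coefficient of $z^k$ therefore depends only on gates and inputs within distance $2Lk+L$.

The difference between the two circuits' functions thus vanishes to order $r$ at $z=0$ and is bounded by 32 on the disk. The Schwarz lemma bounds it by $32\nu^r$ at $z=1$. ∎

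### A.2 Capacity Upper Bounds

Put $K=\exp\big(\epsilon(L+1)(2L+1)^D\big)$. Let $\widetilde W$ be a final portion of the circuit and let $O$ act on one qubit. In $\widetilde WO\widetilde W^{-1}$, all gates outside the light cone cancel. This operator is supported within distance $L$ of that qubit and has norm at most $K\|O\|$.

If a vector satisfies $\dot\Psi=G\Psi$, and $R=G+G^\dagger$, then its normalized expectations obey

$$\frac{d}{dt}\langle O\rangle=\langle\dot O\rangle+\langle[O,G]\rangle+\langle RO\rangle-\langle R\rangle\langle O\rangle.\tag{2}$$

#### A.2.1 Upper Bounds in Theorems 3 and 4(a)

Choose $r$ so that the bound in Theorem 2 is at most $\gamma/4$. Setting all parameters beyond distance $2Lr$ to zero changes $f$ uniformly by at most $\gamma/4$. At most $P=3(L+1)(4Lr+1)^D$ parameters remain.

By (2), the derivative of $f$ in each parameter is at most $CK$ in absolute value. Rounding to a grid of spacing $c\gamma/(PK)$ gives a uniform $\gamma/2$-net $\mathcal N$ with

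$$\log_2|\mathcal N|\le CP\ln(CPK/\gamma).$$

Hypotheses that realize different labelings of a $\gamma$-shattered set differ somewhere by $2\gamma$, so they cannot share a net element. Hence $\mathrm{fat}_\gamma\le\log_2|\mathcal N|$.

For $D=1$, take $r=\lceil e^{4\epsilon L(L+1)}\ln(16/\gamma)\rceil$. Then

$$P\le CL^2e^{8\epsilon L^2}\ln(1/\gamma),\qquad \ln(CPK/\gamma)\le C\big(\epsilon L^2+\ln(L/\gamma)\big),$$

which gives the upper bound in Theorem 3. For Theorem 4(a), choose its constant $c$ so that $\nu\le1/2$, and take $r=\lceil\log_2(128/\gamma)\rceil$. ∎

#### A.2.2 Proof of Theorem 4(c)

Put $x=\sin t$ for $|t|\le\pi/2$. The Bloch vector becomes the smooth curve

$$b=\left(\sin^3t,\;\sin t\cos t\sqrt{1+\sin^2t},\;\cos t\right).$$

With a suitable phase, $\dot\psi=-iH\psi$, where $H=\frac12(b\times\dot b)\cdot(X,Y,Z)$. Both $H$ and $\dot H$ are bounded. The vector $\Psi=W\psi^{\otimes n}$ satisfies $\dot\Psi=G\Psi$ with

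$$G=-i\sum_vWH_vW^{-1}.$$

The support and norm estimates above give

$$\|R\|,\|\dot R\|\le CnK,\qquad \|[R,G]\|\le CnL^DK^2,\qquad \|[Z_0,G]\|\le CK\min\{n,L^D\}.$$

Apply (2) with $O=R$ and integrate. This gives $\int\mathrm{Var}(R)\,dt\le CnL^DK^2$. Applying (2) with $O=Z_0$ gives $|\dot f|\le\|[Z_0,G]\|+\sqrt{\mathrm{Var}(R)}$. By Cauchy–Schwarz,

$$\int|\dot f|\,dt\le CK\sqrt{nL^D}.$$

If $N$ ordered points are $\gamma$-shattered, consider the hypotheses for the two alternating labelings. Their difference has total variation at least $4\gamma(N-1)$, and the bound follows. ∎

For an arbitrary unitary $W$, the identity $\langle\psi|H|\psi\rangle=0$ gives $|\dot f|\le2\|\dot\Psi\|\le C\sqrt n$. This proves the comparison in Section 3.3.

### A.3 Ising Models inside the Ansatz

All lower bounds use diagonal inputs $(x,\dots,x)$ with $0\le x\le1/2$. Every qubit then starts in $\psi(x)$, and we write $f(x)$ for the output. The single input $x=0$ admits outputs $\pm1$, so $\mathrm{fat}_\gamma\ge1$. After decreasing $c$, this covers bounded depths in Theorem 3 and all cases below in which an integer part vanishes.

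#### A.3.1 Compilation

A *triple* consists of a site, called its center, and two of its neighbors. A *step* is one of the following:

1. a product of arbitrary single-qubit unitaries;
2. a product of rotations $e^{i\theta P}$, where the Pauli strings $P$ have disjoint triples as their supports;
3. a product of filters of strength at most $\epsilon$ on distinct sites.

**Lemma 6.** *The output function of a circuit of $T\ge1$ steps belongs to $\mathcal H$ whenever $L\ge CT$.*

*Proof.* Local layers may be the identity, and $U_{\rm ent}^2=I$. Every word of length $k$ in local layers and entanglers is therefore an ansatz circuit of depth at most $2k$. Appending entanglers does not change $f$, so the depth can be padded. A step of type 3 is one local layer. A step of type 1 is two local layers up to a phase, by Euler decomposition.

For type 2, divide the triples into $C$ groups so that within each group the closed neighborhoods of the centers are disjoint. We have

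$$U_{\rm ent}X_vU_{\rm ent}=X_v\prod_{u\sim v}Z_u.$$

After single-qubit conjugations, this implements $e^{i\theta Q}$ for any Pauli string $Q$ whose support is the whole closed neighborhood of $v$. It does so simultaneously for all centers in a group.

Given $P$, choose two such strings $Q,Q'$ that agree outside its triple, and such that $P,Q,Q'$ have three different letters at each site of the triple. Then $Q,Q'$ anticommute and $iQQ'=\pm P$. Consequently,

$$e^{i\pi Q/4}e^{i\theta Q'}e^{-i\pi Q/4}=e^{\pm i\theta P}.\qquad∎$$

Circuits of steps on disjoint sets of sites can be run in parallel, at the cost of a constant factor to align the step types.

#### A.3.2 Spins and Classical Gates

Write $s_v=\pm1$ for the eigenvalue of $Z_v$ in a computational basis state. A site has *axis* $u$ if its mean in that basis is $u\cdot b(x)$ for every $x$. One rotation prepares any unit axis.

The axis $u=0$ can also be prepared, on any site of a triple. Number that site 1, and put $P=X_1Y_2Z_3$ and $P'=Y_1Z_2X_3$. Each of the pairs $(Z_1,P)$ and $(P,P')$ anticommutes and has a product of weight three. Rotations generated by these two products give a two-step unitary $V$ with

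$$V^\dagger Z_1V=(P-P')/\sqrt2.$$

The strings $P$ and $P'$ have equal expectations in $\psi^{\otimes3}$, so the mean is exactly zero.

Next, define

$$T(a;u,v)=\exp\!\Big(\frac{i\pi}4X_a(Z_uZ_v-I)\Big).$$

Up to a phase on each basis state, this gate replaces $s_a$ by $s_as_us_v$. On a triple it costs two steps. The sequence $T(a;u,v)T(u;a,v)T(a;u,v)$ exchanges $s_a$ and $s_u$. By moving spins with such exchanges and moving them back, the same update can be performed on any three sites in a box of diameter $\rho$, using $C\rho$ steps inside the box.

After preparing the axes, we use only these gates and filters. They send distinct basis states to multiples of distinct basis states, so phases do not affect $f$. The gates permute configurations, and a filter of strength $\eta$ at $v$ multiplies their probability weights by $e^{\eta s_v}$.

#### A.3.3 The Embedding

Starting at the origin, tile as much of the lattice as possible by *cells* of side 5. The lowest corner of a cell is its *spin site*. Within each cell reserve a triple containing that site, and $D$ further disjoint pairs of sites. There is room because $5^D\ge2D+3$.

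**Lemma 7.** *There is a constant $L_0$, depending only on $D$, with the following property. Let*

$$\ell=\lfloor L/L_0\rfloor\ge1,\qquad m'=\lfloor m/(5\ell)\rfloor\ge1,\qquad 0\le\bar J\le\epsilon\ell^{D+1}.$$

*There is a function $J:[0,1/2]\to[\bar J/2,\bar J]$ such that, for every edge set $E$ of the open grid $\{0,\dots,m'-1\}^D$ and all unit or zero vectors $u_p$, some $f\in\mathcal H$ equals the mean of $\sigma_0$ under*

$$\Pr{}_x(\sigma)\propto\exp\Big(J(x)\sum_{pq\in E}\sigma_p\sigma_q\Big)\prod_p\big(1+\sigma_p\,u_p\cdot b(x)\big)\tag{3}$$

*for all $x\in[0,1/2]$.*

*Proof.* Group the cells into cubic blocks of $\ell^D$ cells. Let $\sigma_p$ be the spin of the lowest cell in block $p$, prepared with axis $u_p$. In particular, $\sigma_0$ is qubit 0.

For an edge from $p$ to $q=p+e_i$, use the $i$th pair $(a,a')$ of every cell in block $p$. Let $\mathcal A$ be the set of first members, and put $\chi=\sigma_p\sigma_q$. We first implement

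$$F:\quad s_a\longmapsto\chi s_a\quad(a\in\mathcal A),$$

with all other spins fixed, in $C\ell$ steps.

Take a rooted spanning tree of the block's cells, of height at most $D\ell$, and put $c_a=s_as_{a'}$. From the deepest level upward, apply $T(a;g,g')$, where $(g,g')$ is the pair in the parent cell. Each nonroot value $c_a$ becomes the original product $c_ac_g$. Multiply the root value by $\chi$ with one more $T$ gate, and reverse the tree computation.

The root value has now been multiplied by $\chi$, while all products along tree edges and all $s_{a'}$ are unchanged. This is $F$. Each tree level takes $C$ steps, and the gate at the root takes $C\ell$ steps.

Apply $\ell$ layers of filters of strength $\bar J/\ell^{D+1}$ to $\mathcal A$, then $F$, then $\ell$ more such layers. With $\lambda=\bar J/\ell^D$, the weight of the initial configuration is multiplied by

$$\exp\Big(\lambda(1+\chi)\sum_{a\in\mathcal A}s_a\Big).$$

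Initially the $s_a$ are independent of one another and of the block spins, with mean $\beta=\sqrt{1-x^2}\ge1/2$. Averaging over them gives 1 when $\chi=-1$. When $\chi=1$ it gives

$$(\cosh2\lambda+\beta\sinh2\lambda)^{\ell^D}=:e^{2J(x)}.$$

The factor is thus proportional to $e^{J(x)\chi}$. The expression in parentheses is at most $e^{2\lambda}$ and, by Jensen's inequality, at least $e^{2\beta\lambda}$. Hence $\bar J/2\le J(x)\le\bar J$.

Different edges use disjoint sets $\mathcal A$, so their factors multiply. Split $E$ into $2D$ matchings and process each matching in parallel. The total is $C\ell$ steps, and Lemma 6 completes the proof. ∎

In (3), an axis $u$ acts as the field $\operatorname{artanh}(u\cdot b(x))$. We will use the unit axes $u(\tau)=(0,\cos\tau,-\sin\tau)$, for which

$$u(\tau)\cdot b(x)=\sqrt{1-x^6}\,\sin(\alpha(x)-\tau),\qquad \alpha(x)=\arctan\big(x\sqrt{1+x^2}\big).\tag{4}$$

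The function $\alpha$ increases from $\alpha(0)=0$ to $\alpha(1/2)\in(0.5,0.52)$.

### A.4 VC Dimension Bounds

We prove Theorem 1. Order the $N=\lfloor m/5\rfloor^D$ cells along a snake path starting at the origin, and call their spins $\sigma_1,\dots,\sigma_N$. Give the first $N-1$ spins axis zero and the last spin axis $\pm(0,0,1)$. In cell $j<N$, prepare a reserved site $a_j$ with axis $u(\tau_j)$. Multiply $s_{a_j}$ by $\sigma_j\sigma_{j+1}$ and apply a filter of strength $\epsilon$ there. Treating odd and even $j$ separately takes $C$ steps in total.

Averaging over $s_{a_j}$ leaves a factor proportional to

$$1+\tanh(\epsilon)\,\big(u(\tau_j)\cdot b(x)\big)\,\sigma_j\sigma_{j+1}.$$

The variables $\sigma_j\sigma_{j+1}$ and $\sigma_N$ are therefore independent. Their product is the readout $\sigma_1$, so

$$f(x)=\pm\sqrt{1-x^2}\,(\tanh\epsilon)^{N-1}\prod_{j<N}u(\tau_j)\cdot b(x).$$

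Fix $0<x_1<\dots<x_N<1/2$. By (4), factor $j$ can be chosen to change sign only between $x_j$ and $x_{j+1}$, or nowhere on $[0,1/2]$. With the overall sign, this realizes every labeling.

For $d=1$, the numerator of $f_W$ is a real polynomial of degree at most $n$ in the coordinates $b_1,b_2,b_3$. Since $b_1=x^3$, $b_2^2=x^2-x^6$, and $b_3^2=1-x^2$, it lies in the span of

$$x^k,\quad x^kb_2,\quad x^kb_3,\quad x^kb_2b_3\qquad(0\le k\le3n).$$

The denominator is positive. The signs of a real function space have VC dimension at most the dimension of that space [18], so $d_{VC}\le12n+4$. ∎

### A.5 Lower Bounds for Chains and Rings

Use Lemma 7 with $\bar J=\epsilon\ell^2\ge c\epsilon L^2$.

#### A.5.1 Proof of Theorem 2(c)

Take $x=0$, $J=J(0)$, and a path of spins $0,\dots,k$, where $k=\lfloor e^{2J}/4\rfloor$. Give spin $k$ axis $\pm(0,0,1)$ and all others axis zero. The output is $\pm(\tanh J)^k$, and $(\tanh J)^k\ge1-2ke^{-2J}\ge1/2$. The choice of sign affects only the rotation preparing spin $k$, which is at distance $5\ell k$ when $n$ is large. ∎

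#### A.5.2 Lower Bound in Theorem 3

We store each label in two fields that nearly cancel on all inputs but one. Suppose $2N\le m'$, and set

$$\Delta=\frac1{2N},\qquad\delta=\frac{\Delta}{100N},\qquad x_j=\sin(j\Delta)\quad(1\le j\le N).$$

The polar angle of $b(x_j)$ is $j\Delta$. The angle between two distinct such vectors is therefore between $\Delta$ and 1. Choose unit vectors $v_j,v_j'$ at angles $\delta$ and $4\delta$ from $b(x_j)$. Given labels $y_j$, take a path of $2N$ spins, and give spins $2j-2$ and $2j-1$ the axes $y_jv_j$ and $-y_jv_j'$.

A unit axis at angle $\omega$ from $b(x)$ produces the field $g(\omega)=\ln\cot(\omega/2)$. On $(0,\pi/2]$,

$$0\le g(\omega)\le\ln(2/\omega),\qquad \frac1\omega\le-g'(\omega)\le\frac\pi{2\omega}.$$

Fix the input $x_i$. Pair $i$ has total field $y_i(g(\delta)-g(4\delta))$, and $g(\delta)-g(4\delta)\ge\ln4$. For $j\ne i$, the angles from $b(x_i)$ to $v_j$ and $v_j'$ lie in $[\Delta/2,\pi/2]$ and differ by at most $5\delta$. That pair's total field has magnitude at most $5\pi\delta/\Delta<1/(6N)$.

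Let $h_k$ be the field on spin $k$, and put $S_k=\sum_{j\ge k}h_j$. A tail sum splits at most one pair. Hence

$$y_iS_0\ge\ln4-\tfrac16,\qquad |S_k|\le S:=1+2\ln(400N^2).$$

Summation by parts gives

$$\sum_kh_k\sigma_k=S_0\sigma_0+\sum_{k\ge1}S_k(\sigma_k-\sigma_{k-1}).$$

Each disagreeing edge thus multiplies the weight by at most $e^{-2(J-S)}$, where $J=J(x_i)$. Up to a common factor, the total weights $\mathcal Z_\pm$ of the events $\sigma_0=\pm1$ satisfy

$$e^{\pm S_0}\le\mathcal Z_\pm\le e^{\pm S_0}\big(1+e^{-2(J-S)}\big)^{2N}.$$

If $J\ge S+\frac12\ln(6N)$, then $\frac12\ln(\mathcal Z_+/\mathcal Z_-)$ is within $1/6$ of $S_0$. It follows that

$$y_if(x_i)\ge\tanh(\ln4-\tfrac13)>\tfrac12.$$

It suffices to have $2N\le m'$ and $\epsilon\ell^2\ge C\ln(2N)$. Taking the largest such $N$ proves the lower bound. ∎

### A.6 Lower Bound in Higher Dimensions

We use two standard facts about finite ferromagnetic Ising models with nonnegative fields. Spin means and pair correlations are nondecreasing in the couplings and fields (the Griffiths inequalities [19]). Each spin mean is concave in a uniform nonnegative field (the GHS inequality [20]).

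#### A.6.1 Order in Rectangles

The following is a form of the Peierls argument [21].

**Lemma 8.** *Consider a zero-field Ising model with coupling $J$, where $24e^{-2J}\le1$. Suppose its graph contains a $w\times l$ grid with $2\le w\le l\le2^w$. For any sites $u,v$ of that grid,*

$$\Pr[\sigma_u\ne\sigma_v]\le24e^{-2J}.$$

*Proof.* By the Griffiths inequalities, we may delete everything outside the grid. If $\sigma_u\ne\sigma_v$, the disagreeing edges contain a minimal edge cut separating $u$ from $v$. Flipping one side shows that a given cut with $k$ edges disagrees everywhere with probability at most $e^{-2Jk}$.

A minimal cut is a simple cycle in the planar dual. Open the cycle at the outer face if it visits that face, and anywhere otherwise. All interior vertices of the resulting path have degree four, so at most $k3^{k-1}$ such cuts contain a given edge.

Every separating cut of size $k$ meets a fixed set of at most $2^{k+1}$ edges. For $k\ge w$, take a shortest path from $u$ to $v$. For $k<w$, some row and some column contain no cut edge. The union of all such rows and columns is connected, so one of $u,v$ is separated from it. That site is within distance $k$ of an uncut row. The cut therefore contains one of the at most $4k\le2^{k+1}$ edges within $k$ steps of $u$ or $v$ along their columns.

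The probability is at most

$$\sum_{k\ge1}2^{k+1}k3^{k-1}e^{-2Jk}\le\sum_{k\ge1}(12e^{-2J})^k\le24e^{-2J}.\qquad∎$$

#### A.6.2 Proof of Theorem 4(b)

The construction has many *sensors*, each of which compares the input with a threshold. They are attached to a zero-field *bus* containing the readout.

**Constants.** Choose $J_0$ so that $\xi:=24e^{-2J_0}$ satisfies $(D+1)\xi=0.02$. Fix an integer $A$ with $A^2\ge2560\cosh^2(2J_0)$. When $\epsilon L^{D+1}\ge C$, Lemma 7 applies with $\bar J=2J_0$, so $J(x)\in[J_0,2J_0]$. Put

$$k=\big\lfloor\sqrt{m'/(3A)}\big\rfloor,\qquad w=Ak,\qquad N=k^D,\qquad V=w^D=A^DN.$$

We may assume $k\ge1$. Then $N\ge c\sqrt{n/L^D}$, and we will shatter $N$ points.

**Layout.** Divide the subgrid $\{0,\dots,3wk-1\}^D$ into cubes $wz+\{0,\dots,w-1\}^D$. A cube is a sensor if $z$ is congruent modulo 3 to $(2,1,0,\dots,0)$ or $(1,2,0,\dots,0)$. The other cubes form the bus, whose spins have axis zero. For $t\in\{0,\dots,k-1\}^D$, the bus site

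$$p_t=3wt+(2w-1,2w-1,0,\dots,0)$$

is a *junction*. Its neighbors $p_t+e_1$ and $p_t+e_2$ are corners of two sensors, called their *ports*. Let $E$ contain all edges within the bus, all edges within each sensor, and these junction-to-port edges.

One can go from 0 to $3wt$ by changing one coordinate at a time. Each move lies in a planar $w\times3wk$ grid inside the bus, because the cubes it meets have at most one index that is nonzero modulo 3. Also $3wk\le w^2\le2^w$. A final move to $p_t$ lies in a $2w\times2w$ grid in the bus. Lemma 8 and a union bound show that, in the isolated bus,

$$\langle\sigma_0\sigma_{p_t}\rangle\ge1-2(D+1)\xi=0.96.\tag{5}$$

**Response of a sensor.** Fix $J\in[J_0,2J_0]$. Let $\mu(h)$ be the mean of the port in an isolated sensor with uniform field $h$. This function is odd and nondecreasing, and it is concave for $h\ge0$.

Let $\rho$ be the fraction of the sensor's spins that differ from its port. Any site is reached from the port by at most $D$ moves within planar squares, so at zero field $\mathbb E\rho\le D\xi$. Spin-flip symmetry and convexity give, with expectations at zero field,

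$$\frac{1-\mu(2/V)}{1+\mu(2/V)}=e^{-4}\frac{\mathbb Ee^{4\rho}}{\mathbb Ee^{-4\rho}}\le\frac{e^{-4}+D\xi}{1-4D\xi}<\frac1{19}.$$

Thus $\mu(2/V)>0.9$. Summing out an attached sensor leaves the field

$$\phi(h)=\operatorname{artanh}\big(\mu(h)\tanh J\big)$$

on its junction. Since $\tanh J_0>0.9$,

$$\phi(2/V)>1,\qquad|\phi(h)-\phi(h')|\le\cosh^2(2J_0)\,|\mu(h)-\mu(h')|.\tag{6}$$

**Storing the labels.** Put $\Delta=1/(2N)$ and $\delta=4/V$, so that $\delta/\Delta=8/A^D\le1/2$. Choose $x_i\in[0,1/2]$ with $\alpha(x_i)=i\Delta$ for $1\le i\le N$. Number the junctions $1,\dots,N$. Given labels $y_j$, give every spin in the first sensor at junction $j$ the axis $y_ju(j\Delta-\delta)$. Give every spin in the second sensor the axis $-y_ju(j\Delta+\delta)$.

Fix the input $x_i$, take $J=J(x_i)$, and define

$$\kappa(t)=\operatorname{artanh}\Big(\sqrt{1-x_i^6}\,\sin t\Big).$$

This function is odd, and differentiation gives $1/2\le\kappa'(t)\le2$ for $|t|\le1$. By (4), summing out all sensors leaves the junction fields

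$$H_j=y_j\Big[\phi\big(\kappa((i-j)\Delta+\delta)\big)-\phi\big(\kappa((i-j)\Delta-\delta)\big)\Big].$$

Since $\kappa(\delta)\ge2/V$, equation (6) gives $y_iH_i>2$.

For $q=|i-j|\ge1$, the interval $[\kappa(q\Delta-\delta),\kappa(q\Delta+\delta)]$ has length at most $4\delta$. The preceding interval $[\kappa((q-1)\Delta),\kappa(q\Delta-\delta)]$ has length at least $\Delta/4$. Comparing slopes by concavity, and then using monotonicity, gives

$$\mu(\kappa(q\Delta+\delta))-\mu(\kappa(q\Delta-\delta))\le\frac{16\delta}{\Delta}\Big[\mu(\kappa(q\Delta))-\mu(\kappa((q-1)\Delta))\Big].$$

The brackets telescope to at most 1, and each $q$ occurs at most twice. By oddness and (6),

$$\sum_{j\ne i}|H_j|\le32\cosh^2(2J_0)\frac\delta\Delta\le0.1.$$

**Reading the label.** With only $H_i$ present, the mean of $\sigma_0$ equals $\tanh H_i$ times the correlation in (5). The derivative of this mean with respect to any other field is a covariance of two spins, so its magnitude is at most 1. Restoring the other fields therefore gives

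$$y_if(x_i)\ge0.96\tanh2-0.1>\tfrac12.$$

This holds for every $i$ and every labeling. ∎

## REFERENCES

[1] C.-C. Chen, M. Watabe, K. Shiba, M. Sogabe, K. Sakamoto, and T. Sogabe. 2021. On the expressibility and overfitting of quantum circuit learning. *ACM Trans. Quantum Comput.* 2, 2, Article 8. https://doi.org/10.1145/3466797

[2] K. Mitarai, M. Negoro, M. Kitagawa, and K. Fujii. 2018. Quantum circuit learning. *Phys. Rev. A* 98, 032309.

[3] C.-C. Chen et al. 2022. General Vapnik–Chervonenkis dimension bounds for quantum circuit learning. *J. Phys. Complex.* 3, 045007.

[4] M. C. Caro and I. Datta. 2020. Pseudo-dimension of quantum circuits. arXiv:2002.01490.

[5] M. C. Caro, H.-Y. Huang, M. Cerezo, K. Sharma, A. Sornborger, L. Cincio, and P. J. Coles. 2022. Generalization in quantum machine learning from few training data. *Nat. Commun.* 13, 4919.

[6] M. C. Caro, E. Gil-Fuster, J. J. Meyer, J. Eisert, and R. Sweke. 2021. Encoding-dependent generalization bounds for parametrized quantum circuits. *Quantum* 5, 582.

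[7] C. Gyurik, D. van Vreumingen, and V. Dunjko. 2023. Structural risk minimization for quantum linear classifiers. *Quantum* 7, 893.

[8] B. Khavari and G. Rabusseau. 2021. Lower and upper bounds on the pseudo-dimension of tensor network models. In *Advances in Neural Information Processing Systems* 34.

[9] Y. Ashida and M. Ueda. 2018. Full-counting many-particle dynamics: Nonlocal and chiral propagation of correlations. *Phys. Rev. Lett.* 120, 185301.

[10] B. Barch. 2024. Locality, correlations, information, and non-Hermitian quantum systems. arXiv:2405.16842.

[11] F. Verstraete, M. M. Wolf, D. Pérez-García, and J. I. Cirac. 2006. Criticality, the area law, and the computational power of projected entangled pair states. *Phys. Rev. Lett.* 96, 220601.

[12] D. Harley, F. Witteveen, and D. Malz. 2025. Computational complexity of injective projected entangled pair states. arXiv:2509.19963.

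[13] J. van den Berg. 1993. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Commun. Math. Phys.* 152, 161–166.

[14] R. Kotecký and D. Preiss. 1986. Cluster expansion for abstract polymer models. *Commun. Math. Phys.* 103, 491–498.

[15] S. Bravyi, D. Gosset, and R. Movassagh. 2021. Classical algorithms for quantum mean values. *Nat. Phys.* 17, 337–341.

[16] M. J. Kearns and R. E. Schapire. 1994. Efficient distribution-free learning of probabilistic concepts. *J. Comput. Syst. Sci.* 48, 464–497.

[17] V. Giovannetti, S. Lloyd, and L. Maccone. 2006. Quantum metrology. *Phys. Rev. Lett.* 96, 010401.

[18] R. M. Dudley. 1978. Central limit theorems for empirical measures. *Ann. Probab.* 6, 899–929.

[19] D. G. Kelly and S. Sherman. 1968. General Griffiths' inequalities on correlations in Ising ferromagnets. *J. Math. Phys.* 9, 466–484.

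[20] R. B. Griffiths, C. A. Hurst, and S. Sherman. 1970. Concavity of magnetization of an Ising ferromagnet in a positive external field. *J. Math. Phys.* 11, 790–795.

[21] R. Peierls. 1936. On Ising's model of ferromagnetism. *Proc. Cambridge Philos. Soc.* 32, 477–481.
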